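# A Cube-Root Law for Micro–Macro Transformations of Railway Networks with Waiting

Claude

*Autonomous unpublished manuscript*

**Abstract** A micro–macro transformation is useful only if a coarse optimum can be turned into a good detailed solution. We determine the worst-case loss of such a transformation for the track allocation problem with makespan objective. We assume that trains may wait at stations of unlimited capacity, that no route repeats a track, and that headways depend on train types and satisfy the triangle inequality. Let $v$ be the microscopic optimum, and let $H$ be the largest sum, over the tracks of one route, of the number of types times the maximum headway. We combine cumulative rounding to a time unit $\Delta$ with cumulative capacity constraints. For $\Delta,H\le v$, the global error is $O(\sqrt{\Delta v}+H^{1/3}v^{2/3})$, with a constant independent of the network and the number of trains. Both terms are attained. A timetable of makespan $v+O(H+H^{1/3}v^{2/3})$ can be found in polynomial time, and the cube-root term is optimal among all polynomial-time methods unless P = NP.

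## 1 Introduction

Railway timetables must be feasible to the second, but they are usually optimized on a coarser time scale. A *micro–macro transformation* rounds the detailed data, solves the rounded problem and translates the solution back. In [14], Schlechte et al. introduce such a transformation for the track allocation problem. Its *cumulative rounding* keeps the error along each route below one macroscopic time unit. In [2], Blanco and Schlechte ask what happens to the optimum of the whole network. They prove that no rounding strategy is at once globally, route-wise and locally optimal, and they show that cumulative rounding can underestimate the optimum. This leaves the question of how close to global optimality an efficient transformation can come.

We answer this question for trains that may wait between tracks, in the model of Sect. 2. The answer is governed by a parameter $H$, which adds up the headways that a single train meets, weighted by the numbers of train types. If $H$ and the time unit $\Delta$ are at most the microscopic optimum $v$, then our macroscopic optimum $v_\Delta$ satisfies

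$$v_\Delta-\Delta<v\le v_\Delta+O\big(\sqrt{\Delta v}+H^{1/3}v^{2/3}\big).\tag{1}$$

Thus, whenever $H\le\varepsilon^3v$, about $1/\varepsilon^2$ time steps give relative error $O(\varepsilon)$, however large the network is. The first error term is the exact price of the time grid in our model. The second cannot be reduced in order by any polynomial-time method unless P = NP. We keep cumulative rounding for the running times, but unlike [14] we add up headways over time intervals instead of rounding them individually. Our constants are large, and we do not treat station capacities or a strict ban on stops.

The closest earlier results concern packets and flows, for which headways do not depend on the order of passage. In [9], packets on fixed paths are scheduled within a constant factor of the optimum, and [11] extends this to general transit times. In [1], fluid relaxations are shown to be asymptotically optimal when the network is fixed and the load grows. In [5], quickest flows are approximated with $O(n/\varepsilon^2)$ time layers on $n$ nodes, but the flows remain fractional. Reference [3] treats traffic in opposite directions, with hardness results for a path and an approximation scheme for one segment. We know of no earlier bound like (1) for order-dependent headways, nor of a matching hardness result.

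Our proof takes the idea of delays at several scales from [9], in the form given by Rothvoß [13]. Stretching and averaging over time come from [5]. We fix the delays with the recently proved Komlós conjecture [6–8].

Sect. 2 defines the two models. In Sect. 3 we translate macroscopic solutions back with global, route-wise and local guarantees, and we derive (1) and the algorithm. In Sect. 4 we construct two families of instances that give the lower bounds.

## 2 The Setting

We take the microscopic time unit to be $1$, so all input data and $\Delta\ge1$ are integers. Constants hidden in $O(\cdot)$ are absolute.

Each track $e$ has $q_e$ train *types*, which may encode speed and direction. It has headways $h_e(\sigma,\tau)\ge1$ with $h_e(\sigma,\tau)\le h_e(\sigma,\rho)+h_e(\rho,\tau)$ for all types $\sigma,\rho,\tau$. This includes the single tracks of [2], with headway $h$ in the same direction and $t+h$ in opposite directions, where $t$ is the running time.

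Each train has an earliest departure time, which is nonnegative, and an explicit nonempty list of routes. A *route* is a sequence of distinct tracks $e_1,\dots,e_L$, with a type and a running time $t_i\ge0$ for each. A *run* is a route together with times $s_1,\dots,s_{L+1}$ such that $s_1$ respects the earliest departure and $s_{i+1}\ge s_i+t_i$. The train enters $e_i$ at time $s_i$ and arrives at time $s_{L+1}$.

A *microscopic timetable* gives each train one run. If two trains of types $\sigma,\tau$ enter $e$ at times $s\le s'$, we require $s'-s\ge h_e(\sigma,\tau)$. The *makespan* is the last arrival time, and $v$ is its minimum. We allow real times, since rounding them all down preserves feasibility. Put

$$h_e=\max_{\sigma,\tau}h_e(\sigma,\tau),\qquad g_e=q_eh_e,\qquad H=\max_{\text{routes}}\ \sum_{i=1}^Lg_{e_i}.$$

For a vector $y\ge0$ of train numbers, indexed by types, the *occupation* of $e$ is

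$$c_e(y)=\min\Big\{\sum_{\sigma,\tau}h_e(\sigma,\tau)f_{\sigma\tau}\ :\ f\ge0,\ \ \sum_\tau f_{\sigma\tau}=\sum_\tau f_{\tau\sigma}\ge y_\sigma\ \text{ for all }\sigma\Big\}.$$

This function is monotone, positively homogeneous and subadditive. The all-ones vector satisfies $c_e(\mathbf 1)\le g_e$.

**Lemma 1** *Let $y$ count a set of trains on $e$ by type.*

*(a) If they enter $e$ within an interval of length $\ell$ and respect the headways, then $c_e(y)\le\ell+h_e$.*

*(b) Entry times in $[0,\,c_e(y)+g_e-h_e]$ that respect the headways can be found in polynomial time.*

*Proof* For (a), list the types in order of entry and return to the first. The transition counts of this closed walk form a feasible $f$ of cost at most $\ell+h_e$.

For (b), the program defining $c_e(y)$ is a minimum-cost circulation problem, so it has an integral optimum. This optimum splits into at most $q_e$ Eulerian components. Joining their Euler tours gives a walk of length at most $c_e(y)+(q_e-1)h_e$ that visits each type $\sigma$ at least $y_\sigma$ times. Assign the trains to distinct visits, and use distances along the walk as entry times. The triangle inequality gives all headways. □

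Now round every time $s_i$ of a run up to a multiple of $\Delta$. This changes the duration of each subroute by less than $\Delta$. For a non-stop run starting at a multiple of $\Delta$, it is cumulative rounding.

A *macroscopic timetable* gives each train a finitely supported probability distribution on its runs. Let $y_e(I)$ be the vector of expected numbers of trains entering $e$ during the interval $I$. We require

$$c_e\big(y_e((u,u'])\big)\le u'-u+h_e\qquad\text{for all tracks $e$ and all multiples $u<u'$ of $\Delta$.}\tag{2}$$

The *value* is the largest rounded arrival time in the supports, and $v_\Delta$ is its minimum. Both the value and (2) depend on the times only through their roundings. By Lemma 1(a), every microscopic timetable is also a macroscopic one, so $v_\Delta<v+\Delta$.

For a multiple $T$ of $\Delta$, the condition $v_\Delta\le T$ is a linear program of size polynomial in the input and $T/\Delta$. To see this, move the times of a run as late as possible without changing their roundings, starting with the last. Each $s_i$ then has the form $k\Delta-(t_i+\dots+t_{j-1})$ with $j\ge i$ and $0\le k\le T/\Delta$. These runs are the paths of a layered graph of polynomial size, and distributions on them correspond to unit flows. Condition (2) is linear once the circulations $f$ are added as variables.

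## 3 Global Near-Optimality

In this section we show that every macroscopic timetable can be translated back with little loss.

**Theorem 1** *Let a macroscopic timetable and $0<\varepsilon\le1$ be given. For each train one can select a run $s$ from its support and find a run $s'$ on the same route, such that the runs $s'$ form a microscopic timetable. The delays $d_i=s_i'-(1+\varepsilon)s_i$ satisfy $d_{L+1}=d_L$ and*

$$0\le d_i\le O\Big(\frac\Delta\varepsilon+\frac H{\varepsilon^2}\Big),\qquad 0\le d_{i+1}-d_i\le O\Big(\frac{g_{e_i}+g_{e_{i+1}}}\varepsilon\Big)\quad(i<L).$$

*If the runs in the supports have costs, the selection can be made with total cost at most the expected total cost.*

The theorem gives approximate counterparts of the three criteria of [2].

1. **Global**: The makespan is at most $1+\varepsilon$ times the macroscopic value, plus $O(\Delta/\varepsilon+H/\varepsilon^2)$.
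2. **Route-wise**: A train's travel time is at least that of its selected run. It is at most $1+\varepsilon$ times as long, plus $O(\sum_i g_{e_i}/\varepsilon)$, summed over its own route.
3. **Local**: The same holds between any two track entries, with the sum restricted to the tracks involved.

We use the following result of Guo, Fang and Lu [6]; an elementary proof is given in [8].

> **Komlós theorem.** There is an absolute constant $\kappa$ such that any vectors $x_1,\dots,x_N$ of Euclidean norm at most $1$ admit signs with $\|\sum_k\pm x_k\|_\infty\le\kappa$.

For a suitable $\kappa$, the signs can be found with polynomially many arithmetic operations [7]. For rational input, which is all that our algorithm needs, Li obtained polynomial bit complexity; see [7, Sect. 1.2]. The next lemma follows by the binary rounding argument of [10].

**Lemma 2** *Let $X_1,\dots,X_N$ be random vectors with finitely many outcomes. Suppose each outcome has Euclidean norm at most $1$ and carries a cost. In polynomial time one can choose outcomes $x_k$ with $\|\sum_k(x_k-\mathbb EX_k)\|_\infty\le2\kappa+1$ and with total cost at most the expected total cost.*

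*Proof* Let $2^p$ be at least twice the total number of outcomes. Round all probabilities down to multiples of $2^{-p}$, and give the remainder for each $X_k$ to its cheapest outcome. The expected sum moves by at most $1$, and the expected cost does not increase.

For $r=p,p-1,\dots,1$, proceed as follows. Each $X_k$ has an even number of outcomes whose probability is an odd multiple of $2^{-r}$. Pair them, and apply the Komlós theorem to the half-differences of all pairs. Within each pair, transfer probability $2^{-r}$ in the direction given by its sign. If this would increase the expected cost, reverse all signs. The expected sum moves by at most $2\kappa2^{-r}$ in each coordinate, and all probabilities become multiples of $2^{1-r}$. At the end they are $0$ or $1$. □

The main step distributes the trains over short time cells. Every cell exceeds its share of the load by only a constant number of trains of each type, and the delay of each train changes slowly along its route.

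**Lemma 3** *Give each track $e$ a width $w_e$, and write $w_i=w_{e_i}$ along a route. Suppose that the widths and the numbers $W\le A$ are powers of two, and that $\sum_iw_i\le W$ on every route. Let each train have a finitely supported distribution on runs, with expected loads $y_e$. Then one can select for each train a run $s$ from its support and times $Z_i=s_i+D_i$, $1\le i\le L$, such that:*

*(a) $0\le D_i\le A+13W-2w_i$, and $2(w_i+w_{i+1})\le D_{i+1}-D_i\le10(w_i+w_{i+1})$ for $i<L$.*

*(b) For each track $e$ and each multiple $z$ of $w_e$, the vector $N_e(z)$ that counts by type the trains whose time $Z$ on $e$ lies in $(z-w_e,z]$ satisfies*

$$N_e(z)\le\frac{w_e}A\,y_e\big([z-A-13W,\,z]\big)+C_0\mathbf 1,$$

*where $C_0$ is an absolute constant.*

*The selected runs have at most the expected total cost. The construction takes time polynomial in the input and $A/\min_ew_e$.*

*Proof* We define random delays that always satisfy (a), and then fix the randomness so as to obtain (b).

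*Random delays.* A *level* is a power of two $a$ with $\min_e w_e\le a\le A$. Position $i$ of a run is *active* at level $a$ if $w_i\le a$. Its *weight* at that level is then

$$\mu_j=2^{-j}(j+1)^{-2},\qquad\text{where } a=2^jw_i.$$

Inactive positions have weight $0$. Let $u_{a,i}$ be the total weight of positions $1,\dots,i$. At a level $a\ge W$, a whole run has weight at most $\sum_iw_i/a\le1$.

Each train independently draws a run and independent fair bits $\xi_{a,k}\in\{0,1\}$, for levels $a<A$ and integers $k$. For $a<W$ put

$$\varphi_a(u)=\xi_{a,k}+(k+1-u)\,\xi_{a,k-1}+(u-k)\,\xi_{a,k+1},\qquad k=\lfloor u\rfloor.$$

This function is continuous and $1$-Lipschitz, with values in $[0,2]$. For $W\le a<A$, let $\varphi_a$ be the constant $\xi_{a,0}$. An active position $i$ *uses* the bits in the formula for $\varphi_a(u_{a,i})$. The first of them, which has coefficient $1$, is its *main bit* at level $a$. Define

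$$D_i=6\sum_{l<i}(w_l+w_{l+1})+\sum_{w_i\le a<A}a\,\varphi_a(u_{a,i}).\tag{3}$$

The first sum contributes at most $12W$, and the second at most $2(W-w_i)+(A-W)$. This gives the first part of (a).

Now compare the second sum at positions $i$ and $i+1$. A level $a=2^jw_{i+1}$ at which both are active contributes a difference of at most $a\mu_j=w_{i+1}/(j+1)^2$ in absolute value. These terms total less than $2w_{i+1}$. A level at which only one is active contributes at most $2a$, and these terms total less than $2\max(w_i,w_{i+1})$. So the second sum changes by at most $4(w_i+w_{i+1})$, and (a) follows.

*Order of fixing.* We fix the variables in rounds. The first round has level $A$ and fixes all runs. Then, for $a=A/2,A/4,\dots$, three rounds fix the bits $\xi_{a,k}$ of all trains with $k\equiv0,1,2\pmod 3$, respectively. Unused bits are ignored. In the first round we say that each position uses its train's choice of run.

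In every round, each position uses at most one of the variables being fixed. The positions that use a given variable belong to one run and have total weight at most $4$. For $a\ge W$ we have already seen this. For $a<W$, the positions using $\xi_{a,k}$ have $u_{a,i}\in[k-1,k+2)$, and each weight is at most $1$.

Let $F_{e,\tau}(z)$ be the expectation of the $\tau$-entry of $N_e(z)$, conditional on the variables fixed so far.

*The change in one round.* Consider a round of level $a$. If $w_e>a$, then $F_{e,\tau}$ does not change. Otherwise write $a=2^jw_e$, and consider a position $i$ on $e$ of type $\tau$.

Let $Y_i$ be $Z_i$ minus the contributions in (3) of its main bits at levels below $a$. These bits are unfixed both before and after the round, and they do not occur in $Y_i$. Given the run, the fixed variables and $Y_i$, the difference $Z_i-Y_i$ is therefore uniform on $\{0,w_e,\dots,a-w_e\}$. Hence the multiple $z$ of $w_e$ with $Z_i\in(z-w_e,z]$ is uniform on the set $I_i$ of the $2^j$ multiples of $w_e$ in $[Y_i,Y_i+a)$.

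For $a=A$, this and (a) show that initially

$$F_{e,\tau}(z)\le\frac{w_e}A\,y_e\big([z-A-13W,\,z]\big)_\tau.\tag{4}$$

Identify the multiples of $w_e$ with the integers, and partition $I_i$ into maximal dyadic intervals. There are at most two of each length $1,2,\dots,2^j$. Let $\chi_i$ be the vector with entry

$$\theta_j=\frac{2^{-\lceil j/2\rceil}}{2(j+1)^2}$$

in coordinate $(e,\tau,J)$ for each interval $J$ of this partition, and with zeros elsewhere. Then $\|\chi_i\|_2^2\le2(j+1)\theta_j^2\le\mu_j$. Let $S$ be the conditional expectation of the sum of the $\chi_i$ over all active positions of all trains. Both before and after the round,

$$F_{e,\tau}(z)=\frac{2^{-j}}{\theta_j}\sum_{J\ni z}S_{(e,\tau,J)},\tag{5}$$

where $J$ ranges over the $j+1$ dyadic intervals of length at most $2^j$ that contain $z$.

For each variable $\omega$ of the round, add the $\chi_i$ over the positions that use $\omega$. Let $X_\omega$ be the expectation of this sum given $\omega$ and the earlier rounds. The tracks of a run are distinct, so the summands have disjoint supports. The sum therefore has norm at most $2$, and by convexity so does $X_\omega$.

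The variables are independent, and each position uses at most one of them in this round. Fixing them thus changes $S$ by $\sum_\omega(X_\omega-\mathbb EX_\omega)$. Apply Lemma 2 to the vectors $X_\omega/2$, using the costs of the runs in the first round. Every coordinate of $S$ then changes by at most $4\kappa+2$. By (5), the change in $F_{e,\tau}(z)$ is

$$O\big((j+1)^32^{-j/2}\big).$$

For a given track, each $j\ge0$ occurs in at most three rounds. The total change is therefore bounded by an absolute constant $C_0$. At the end, $F_{e,\tau}(z)$ is the actual count, so (4) gives (b).

Finally, a position uses at most $3\log_2(A/w_i)$ bits. All the expectations can therefore be computed by enumeration within the stated time. □

*Proof of Theorem 1* Discard the tracks that lie on no route. Multiply all times in the macroscopic timetable by $1+\varepsilon$; the results are still runs. Let $\tilde y_e$ be their expected loads. By (2), every closed interval $I$ of length $\ell$ satisfies

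$$c_e(\tilde y_e(I))\le\frac\ell{1+\varepsilon}+2\Delta+h_e\le\Big(1-\frac\varepsilon2\Big)\ell+2\Delta+h_e.$$

Choose, in this order, the smallest powers of two with

$$w_e\ge\frac{4(C_0+1)g_e}\varepsilon,\qquad W\ge\max_{\text{routes}}\sum_iw_i,\qquad A\ge\frac{4(14W+2\Delta)}\varepsilon.\tag{6}$$

Then $h_e\le W=O(H/\varepsilon)$ and $A=O(H/\varepsilon^2+\Delta/\varepsilon)$. Apply Lemma 3 to the stretched runs. The properties of $c_e$ give

$$c_e(N_e(z))+g_e\le\frac{w_e}A\Big(\Big(1-\frac\varepsilon2\Big)A+14W+2\Delta\Big)+(C_0+1)g_e\le w_e.$$

By Lemma 1(b), the trains counted by $N_e(z)$ can enter $e$ during $[z,z+w_e-h_e]$. For different $z$, these intervals are at least $h_e$ apart. So all headways hold.

The resulting entry times satisfy $Z_i\le s_i'<Z_i+2w_i$, that is, $D_i\le d_i<D_i+2w_i$. Lemma 3(a) yields

$$0\le d_i\le A+13W,\qquad 0\le d_{i+1}-d_i\le12(w_i+w_{i+1}).$$

Set $d_{L+1}=d_L$. The delays are nonnegative and nondecreasing, so each $s'$ is a run. □

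**Corollary 1** *If $\Delta,H\le v$, then (1) holds.*

*Proof* We already know that $v_\Delta<v+\Delta\le2v$. Apply Theorem 1 to an optimal macroscopic timetable, with $\varepsilon=\max\{(\Delta/v)^{1/2},(H/v)^{1/3}\}$. Each of $\varepsilon v_\Delta$, $\Delta/\varepsilon$ and $H/\varepsilon^2$ is at most $2\varepsilon v$. □

**Corollary 2** *For every instance of the model in Sect. 2, a microscopic timetable of makespan $v+O(H+H^{1/3}v^{2/3})$ can be computed in polynomial time.*

*Proof* Let there be $n$ trains and $m$ tracks. Let $v_0\le v$ be the optimum when headways are ignored. Insert the trains one by one on their fastest routes. On track $e$, the trains already inserted forbid entry times of total length at most $2nh_e$. This gives makespan at most $v_0+2nH$, which suffices if $v_0\ge n^2H$.

Otherwise $v\le3n^2H$. Take $\Delta=H$. An optimal macroscopic timetable can then be found by linear programming in polynomial time. Apply the construction of Theorem 1 with $1/\varepsilon=\lceil(1+v_\Delta/H)^{1/3}\rceil$, but use $g_e+H/m$ in place of $g_e$ in (6). This at most doubles $H$ in the estimates, and it ensures $A/\min_ew_e=O(m/\varepsilon)$. The construction therefore takes polynomial time. Its makespan is at most $(1+\varepsilon)v_\Delta+O(H/\varepsilon^2)$, which gives the claim because $v_\Delta<v+H$. □

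## 4 Two Extremal Instances

We now show that both error terms are necessary. In both constructions, a busy corridor must hold a certain number of trains. Each time the traffic reverses, emptying and refilling the corridor wastes capacity.

There are $k$ *periods* $p=0,\dots,k-1$ of length $\lambda$, and $T=(k+1)\lambda$. Each train has one route. Shared tracks have running time $1$. Consecutive shared tracks of a route are joined by a connecting track private to the train. A train of period $p$ has earliest departure $p\lambda$ and ends with a private track of running time $(k-p)\lambda$. Private tracks have one type and headway $1$.

In a timetable of makespan at most $T+K$, a train of period $p$ enters all its shared tracks during

$$[\,p\lambda,\ (p+1)\lambda+K\,).\tag{7}$$

A *gate pair* consists of two shared tracks $e^+,e^-$, each with one type and headway $1$, that are used by the same trains. Trains of even periods pass $e^+$ first, and those of odd periods pass $e^-$ first.

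**Lemma 4** *Consider a timetable with integer times and makespan at most $T+K$, where $K$ is an integer with $0\le K<\lambda$. Suppose a gate pair is used by $M$ trains, and put $R=k\lambda+K-M$. Let $Q(t)$ be the number of trains that have entered exactly one of the two gates before time $t$. For any integers $t_p\in[p\lambda+K,(p+1)\lambda]$,*

$$\sum_{p=0}^{k-1}Q(t_p)\le2R.$$

*Proof* Let $I^\pm(t)$ be the number of integer times in $[0,t)$ at which no train enters $e^\pm$. Both functions increase from $0$ to $R$ on $[0,k\lambda+K]$. Their difference thus has total variation at most $2R$.

By (7), before time $t_p$ the trains of earlier periods have entered both gates, and those of later periods have entered neither. Hence $I^-(t_p)-I^+(t_p)=(-1)^pQ(t_p)$. The difference starts at $0$ and these values alternate in sign, so its total variation is at least $\sum_pQ(t_p)$. □

The first instance repeats the kind of underestimation observed in [2, Sect. 4] once in every period.

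**Theorem 2** *For all integers $\Delta\ge4$ and $k\ge2$ there is an instance with $H=4$ such that, for $T=k(k+1)\Delta$,*

$$v_\Delta\le T\qquad\text{and}\qquad v\ge T+\tfrac1{12}\sqrt{\Delta T}.$$

*Proof* Take $\lambda=k\Delta$, one gate pair, and $\lambda$ trains per period. The connecting tracks have running time $\Delta-3$, so the two gate entries of a train are at least $\Delta-2$ apart.

For each multiple $u$ of $\Delta$ in $[p\lambda,(p+1)\lambda)$, let $\Delta$ trains of period $p$ depart at $u+1$ and run without stopping. They enter both gates during $(u,u+\Delta]$ and arrive by time $T$. Condition (2) holds, so $v_\Delta\le T$.

Now take an optimal microscopic timetable with integer times, and put $K=\max(0,v-T)$. Suppose that $K<\lambda/8$. In Lemma 4 we have $R=K$, and we choose $t_p=(p+1)\lambda$. By (7), only trains of period $p$ enter a gate at the $\Delta-2$ integer times preceding $t_p$. Every train that enters its first gate at such a time is counted by $Q(t_p)$. Each gate is idle at only $K$ integer times in $[0,k\lambda+K)$, so

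$$k(\Delta-2)-2K\le\sum_pQ(t_p)\le2K.$$

This gives $K\ge\lambda/8$, a contradiction. Hence $v\ge T+\lambda/8$, and $\Delta T\le2\lambda^2$ completes the proof. □

In the second instance, the trains in the corridor are waiting for single tracks to change direction. Whether this waiting can be avoided is a graph coloring question. We use Petrank's theorem [12] in its regular form [4]: there is a constant $0<\gamma\le1$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

**Theorem 3** *There is a constant $c>0$ such that the following holds for every sufficiently large fixed $k$, with $T=3(k+1)(k^2+20)$. Consider instances with fixed routes, at most two types per track, headways in $\{1,2\}$ and $H=39$.*

*(a) It is NP-hard to distinguish $v\le T$ from $v\ge T+cT^{2/3}$.*

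*(b) One such instance has $v\ge T+cT^{2/3}$, but $v_\Delta<T+\Delta$ for every $\Delta$.*

*Proof* Let $G$ be a 5-regular graph on $\nu$ vertices. Form the graph $G'$ with vertices $(x,i)$, where $x\in V(G)$ and $i\in\{0,1,2\}$. Join $(x,i)$ to $(x,j)$ for $i\ne j$, and to $(x',i)$ whenever $xx'\in E(G)$. Then $G'$ is 7-regular and has fewer than $11\nu$ edges.

If $\psi$ is a proper 3-coloring of $G$, then $(x,i)\mapsto\psi(x)+i\bmod3$ is one of $G'$. Conversely, an independent set of size $\nu-r$ in $G'$ properly colors $\nu-r$ vertices of $G$. It extends to a coloring with at most $5r$ monochromatic edges. So in the negative case of Petrank's theorem, the independence number satisfies

$$\alpha(G')\le(1-\gamma/2)\nu.\tag{8}$$

*The instance.* Put $\lambda=3(k^2+20)$. Create a gate pair for every vertex of $G$. Create a single track for every edge of $G'$, with headway $1$ in the same direction and $2$ in opposite directions. Connecting tracks have running time $1$.

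Each vertex $(x,i)$ is a *stream* of $k^2$ trains per period. These trains pass the first gate of $x$, then the seven single tracks incident with $(x,i)$ in a fixed order, and then the second gate. The two streams on a single track use it in opposite directions. Each single track also has $k^2$ *extra trains* per period, which all use it in one fixed direction and use no other shared track.

Every shared track carries $3k^3$ trains. A stream's route has $17$ tracks before its last one, and $H=7\cdot4+11=39$.

*If $G'$ is 3-colorable, then $v\le T$.* Divide each period into thirds. The trains of a stream of color $i$ depart at the first $k^2$ integer times of third $i$ and do not stop. The extra trains of an edge do the same in the third whose color is missing from that edge. Within a third, each shared track is used by only one of these groups. The $20$ spare time units separate consecutive thirds and let each train reach its last track within its period.

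*If (8) holds, then $v\ge T+\gamma k^2/20$.* Take an optimal timetable with integer times, and put $K=\max(0,v-T)$. We may assume $K\le k^2$ and $k\ge8$. In Lemma 4 we have $R=K+60k$.

From the start of each interval $[p\lambda+K,(p+1)\lambda)$, cut $\lfloor(\lambda-K)/k\rfloor\le4k$ consecutive half-open *windows* of length $k$. There are at most $\lambda$ windows in total. They cover all but at most $k(K+k)+K\le2kR$ of the integer times in $[0,k\lambda+K)$.

Call a stream train *confined* if both its gate entries lie in one window. For a fixed gate pair, at most $4kR$ trains enter their first gate outside the windows. Every other unconfined train is counted by $Q(t)$ at the right endpoint $t$ of some window. Apply Lemma 4 to the first windows of all periods, then to the second windows, and so on. This bounds the number of these trains by $8kR$. Over all gate pairs, at least $\nu(3k^3-12kR)$ trains are therefore confined.

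For a window $J$, let $V_J$ be the set of streams with a train confined to $J$. A stream has at most $k$ such trains, because they all pass a common gate during $J$. Thus

$$\sum_J|V_J|\ge\nu(3k^2-12R).\tag{9}$$

Each change of direction on a single track leaves an integer entry time unused. So each single track has at most $R$ changes. If both ends of an edge belong to $V_J$, its track changes direction within $J$. Hence each edge of $G'$ lies inside at most $R$ of the sets $V_J$. Deleting one endpoint of each edge inside $V_J$ leaves an independent set, so

$$\sum_J|V_J|\le\lambda\,\alpha(G')+11\nu R.\tag{10}$$

Together, (8)–(10) give $23R\ge\frac32\gamma k^2-60$. For large $k$, it follows that $K=R-60k\ge\gamma k^2/20$. Since $T\le8k^3$, this proves (a) with $c=\gamma/80$.

For (b), take $G=K_6$. Then $\alpha(G')=3$, so (8) holds. Let every train depart at a uniformly random time among the first $3k^2$ integers of its period, and let it run without stopping. On each track, the expected number of entries at any integer time is at most $1$. Equal types have headway $1$, so $c_e(y)\le\sum_\tau y_\tau$, and (2) holds for every $\Delta$. All trains arrive by time $T$. □

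In both theorems, either $v\le2T$ or $v-T\ge v/2$. The gaps therefore keep their order when expressed in terms of $v$. Theorem 2 with $\Delta$ much larger than $k$ shows that the square-root term of (1) is needed. Theorem 3(b) with $\Delta=1$ does the same for the cube-root term.

Theorem 3(a) does not depend on our macroscopic model. There is a constant $c'>0$ such that, unless P = NP, no polynomial-time method always returns a value between $v$ and $v+c'H^{1/3}v^{2/3}$. This remains true when $H/v$ is bounded by an arbitrarily small constant. Corollary 2 is thus optimal up to a constant factor in the worst-case error for $H\le v$.
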